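# ON THE IRREGULARITY OF MINIMAX CONTROLS FOR LINEAR SYSTEMS OF UNKNOWN SPEED

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We shall study a linear system $\dot x=p(Ax+Bu)$ with constant coefficients, whose speed $p$ is known only to lie in an interval. A single control must bring the output $Cx$ to zero at a fixed time for every $p$, and must do so with the least energy. This is one of the simplest of the minimax problems introduced by Warga [14]. He proved existence and a multiplier rule when either the parameter set is finite or the target has full dimension. He asked whether both assumptions can be dropped, and under what conditions a finite set of parameters yields the same solution as the whole set. We shall show that the limits of his theorem are already reached in this linear class.

As an example, suppose that three concentrations deviate from a steady state, and that a catalyst of unknown activity $p\in[1,2]$ multiplies all the rates:

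$$
\begin{aligned}
\dot x_1&=p(-3x_1+100u_1),\\
\dot x_2&=p(-2x_2-u_1+u_2),\\
\dot x_3&=p(-x_3-u_1-2u_2+u_3),\qquad x(0)=(-2,1,1).
\end{aligned}\tag{1.1}
$$

We minimize $\int_0^1|u|^2dt$ subject to $|u|\le1$ and to $x_1+x_2+x_3=0$ at $t=1$ for all $p$. The minimizing control is unique, and it jumps at every time $1-2^k3^l$ in $(0,1)$, where $k$ and $l$ are integers. These times are dense.

Theorem 3.1 shows that such behavior is typical. It concerns systems with one output, distinct negative eigenvalues, and zero initial output. The matrix $B$ ranges over an explicit open set which contains every matrix of full row rank. If there are at least two inputs and the ratios of the eigenvalues are not all integral powers of one number, then for almost all data the unconstrained control of least energy has a dense set of jumps, and the multiplier rule fails on every time interval. If either condition is violated, the jumps can accumulate only at the final time. On a smaller open set the control is bounded, so that the problem satisfies all of Warga's assumptions except that the target has codimension one.

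Theorem 3.2 treats the second question on this smaller set, when the control has a jump and its bound is inactive. Every set of $N$ speeds, however chosen, leaves an error of exact order $1/N$ in the minimum. If the target is given a small thickness $\delta$, a finite set of speeds does suffice, and the least such set has exact order of size $\log(1/\delta)/\log\log(1/\delta)$.

Theorem 3.3 concerns a specially constructed system with several outputs and with controls in a cube. As its initial state varies, every measurable function from $[0,1/2]$ to $[-1,1]$ appears as the first component of the only admissible control.

The closest earlier work is that of Vinter [13], who extended the multiplier rule to nonsmooth problems with inequality constraints. The observation that the rule can fail under equality constraints is, to our knowledge, also his. What we add is that the failure occurs for almost all data in an open set of constant coefficient systems, and that it shows in the structure of the control. Scagliotti [10] proved convergence of approximations by finite parameter sets, without a rate. Approximate controllability of linear families is studied in [9], [5], [3], and in [7] the structure of a robust control is deduced from the analyticity of its switching function. For a single system, Sussmann [12] showed that any measurable control can be optimal if one may choose $C^\infty$ data to suit it, whereas with analytic data one can use controls that are analytic on an open dense set; see [1] for generic smooth systems. Our results show that no such regularity survives one uncertain parameter.

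Our method is to turn the endpoint condition into an equation between dilates of the control. The jumps then satisfy a difference equation on part of a lattice, which we solve as a sum over paths. In logarithmic time the operator involved is of the almost periodic Wiener–Hopf type [2], but we shall not need that theory.

## 2. DEFINITIONS AND ASSUMPTIONS

Let $E_m$ be euclidean $m$-space, $T=[0,1]$, and $P=[p_0,p_1]$, where $0<p_0<p_1$. Let $R$ be either $E_m$ or a compact convex subset of $E_m$. A *control* is a square-integrable function $u$ from $T$ to $R$; controls that agree a.e. are identified. Given matrices $A,B,C$ and a point $\xi\in E_n$, we define the *output* $y$ of $u$ by

$$\dot x(t,p)=p\big(Ax(t,p)+Bu(t)\big),\qquad x(0,p)=\xi,\qquad y(p)=Cx(1,p).\tag{2.0.1}$$

**Definition 2.1.** Let $Q\subset P$ and $\delta\ge0$. A control is *$(Q,\delta)$-admissible* if $|y(p)|\le\delta$ on $Q$. Such controls form a closed convex subset of $L^2$. If it is nonempty, it has exactly one element of least energy $\int_T|u|^2dt$. We call this element *$(Q,\delta)$-minimizing*, and we denote its energy by $V(Q,\delta)$.

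For compact $R$ this is a problem in the sense of [14]. One adjoins a cost coordinate with $\dot x^0=|u|^2$, and takes as target the intersection of $\{|Cx|\le\delta\}$ with a ball whose interior contains all trajectories. The target has full dimension if $\delta>0$. It has codimension one if $\delta=0$ and $C$ is a nonzero row. Relaxed controls give nothing new, since passing to the barycenter preserves $x$ and lowers the cost unless the control was already an ordinary one.

**Definition 2.2.** Let the output be scalar. A control $u$ *satisfies the multiplier rule* on a nondegenerate interval $T'\subset T$ if there exist a number $\kappa\ge0$ and a finite signed Borel measure $\nu$ on $P$, not both zero, such that for almost all $t\in T'$ the point $u(t)$ minimizes

$$\kappa|\rho|^2+\int_P p\,Ce^{p(1-t)A}B\rho\;d\nu(p)\qquad(\rho\in R).\tag{2.2.1}$$

For $\delta=0$, the conditions of [14, (3.1.3)] imply this rule on $T$. Indeed, the support condition forces the terminal costate to have the form $(\psi^0(p),\chi(p)C)$, and one takes $\kappa=\int\psi^0d\omega$ and $d\nu=\chi\,d\omega$.

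**Assumption 2.3.** Let $b_1,\dots,b_n\in E_m$ be the rows of $B$.

(2.3.1) $n\ge2$, $A=-\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n>0$, and $C=(1,\dots,1)$.

(2.3.2) $\xi$ belongs to the hyperplane $\Xi=\{\xi\mid\sum\xi_i=0\}$.

(2.3.3) $B$ belongs to the set $\mathscr B$ of matrices for which some $z\in E_m$ satisfies
$$\lambda_1^{-1/2}|b_1\cdot z|>\sum_{i\ge2}\lambda_i^{-1/2}|b_i\cdot z|.$$

Every observable system with one output and distinct negative eigenvalues takes the form (2.3.1) in suitable coordinates. Condition (2.3.2) is necessary for a $(P,0)$-admissible control to exist, because $y$ is entire and $y(0)=\sum\xi_i$. The set $\mathscr B$ is open and contains every matrix of rank $n$. It is connected if $m\ge2$, since within it we may shrink $b_2,\dots,b_n$ to zero and then move $b_1$ freely in $E_m\setminus\{0\}$.

We shall sometimes impose, in addition, the open condition

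$$\theta:=\frac{\lambda_1}{|b_1|^2}\Big(\sum_i\frac{|b_i|}{\lambda_i}\Big)\Big(\sum_i|b_i|\Big)-1<1.\tag{2.3.4}$$

It holds whenever $|b_1|$ is large enough. By Schwarz's inequality it implies (2.3.3), with $z=b_1$.

We denote by $G$ the multiplicative group generated by the ratios $\lambda_i/\lambda_k$. It is cyclic if $n=2$. If $n\ge3$, it is noncyclic for almost all choices of the eigenvalues.

## 3. DENSE DISCONTINUITIES. FINITE SETS OF SPEEDS. ARBITRARY CONTROLS

**THEOREM 3.1.** *Let Assumption 2.3 hold, and let $R=E_m$.*

(3.1.1) *The $(P,0)$-minimizing control $u^*$ exists. On each interval $[0,1-\varepsilon]$ it is a limit of step functions, uniformly and in variation, and it can jump only at times $t$ with $1-t\in G$. Under (2.3.4) the same holds on $[0,1)$. In that case $u^*$ is bounded, and it remains minimizing when $R$ is a ball about $0$ of radius greater than $\sup|u^*|$.*

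(3.1.2) *If $m=1$ or $G$ is cyclic, then $u^*$ is a step function on each interval $[0,1-\varepsilon]$.*

(3.1.3) *If $m\ge2$ and $G$ is not cyclic, then the jumps of $u^*$ are dense in $T$ for all $(B,\xi)\in\mathscr B\times\Xi$ outside a set of measure zero and of the first category.*

(3.1.4) *The data of (1.1), and all sufficiently near $(B,\xi)\in\mathscr B\times\Xi$, satisfy (2.3.4). For these data $|u^*|<1/10$, and $u^*$ jumps at every time $1-2^k3^l$ in $(0,1)$.*

(3.1.5) *If the jumps of $u^*$ are dense, then $u^*$ satisfies the multiplier rule on no interval. This is true both for $R=E_m$ and for the balls in (3.1.1).*

**THEOREM 3.2.** *Let Assumption 2.3 and condition (2.3.4) hold. Suppose that $u^*$ has a jump in $(0,1)$, and let $R$ be a closed ball about $0$ of radius greater than $\sup|u^*|$. Then there is a constant $c$, depending only on these data and on $P$, with the following properties.*

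(3.2.1) *For every $N\ge1$ and every set $Q\subset P$ of $N$ elements,*
$$\frac1{cN}\le V(P,0)-V(Q,0)\le\frac cN .$$

(3.2.2) *Let $\ell(\delta)=\log(1/\delta)/\log\log(1/\delta)$. For all small $\delta>0$ there is a nonempty finite set $Q\subset P$ for which the $(Q,\delta)$-minimizing and $(P,\delta)$-minimizing controls coincide. If $N(\delta)$ is the least size of such a set, then*
$$\frac{\ell(\delta)}c\le N(\delta)\le c\,\ell(\delta),\qquad \frac1{c\,\ell(\delta)}\le V(P,0)-V(P,\delta)\le\frac c{\ell(\delta)} .$$

**THEOREM 3.3.** *There exist dimensions $n,m$, matrices $A,B,C$, and a two-dimensional affine plane in $E_n$ with the following property. Let $R=[-1,1]^m$, and let $F$ be any measurable function from $[0,1/2]$ to $[-1,1]$. Then for some $\xi$ in this plane there is exactly one $(P,0)$-admissible control, and its first component equals $F$ a.e. on $[0,1/2]$.*

The control in Theorem 3.3 is also the only ordinary control that minimizes $\max_P|Cx(1,p)|^2$ with a free endpoint. That problem has polynomial data, and it satisfies all the assumptions of [14, Theorem 3.1] when the target is a large ball. Hence no continuity assertion, even on a subinterval, can be added to that theorem. For a finite set of speeds, in contrast, a unique admissible control in a cube must be a step function, by the bang-bang theorem of [8].

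We make no claim of genericity in Theorem 3.3, and we have not tried to make its dimensions small. Nor do we know what replaces (3.1.3) when $A$ has nonreal eigenvalues or when the bound on the control is active.

In the proofs, $c$ denotes positive constants whose values may change from line to line.

## 4. REDUCTION TO A DILATION EQUATION

In Sections 4 to 7, Assumption 2.3 is in force. We put $L=\lambda_1$ and $v(s)=u(1-s)$, with $v(s)=0$ for $s>1$. Unmarked norms and scalar products are those of $L^2$. For $0<r\le L$, let

$$(Kv)(r)=\sum_i\lambda_i^{-1}\,b_i\cdot v(r/\lambda_i),\qquad f(r)=\sum_{i:\,r\le\lambda_i}\xi_i .$$

Then $(K^*\varphi)(s)=\sum_ib_i\varphi(\lambda_is)$ for $0<s\le1$, and the operator $M=KK^*$ is given by

$$(M\varphi)(r)=\sum_{i:\,r\le\lambda_i}\ \sum_k\frac{b_i\cdot b_k}{\lambda_i}\,\varphi\Big(\frac{\lambda_k}{\lambda_i}r\Big).\tag{4.0.1}$$

**LEMMA 4.1.** *The output of $u$ is*

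$$y(p)=p\int_0^Le^{-pr}(Kv-f)(r)\,dr.\tag{4.1.1}$$

*The operator $M$ is positive and invertible on $L^2(0,L)$. For $R=E_m$, the $(P,0)$-minimizing control is $u^*(t)=v^*(1-t)$, where $v^*=K^*\mu$ and $\mu=M^{-1}f$.*

*Proof.* We have
$$x_i(1,p)=\xi_ie^{-p\lambda_i}+p\int_0^1e^{-p\lambda_is}\,b_i\cdot v(s)\,ds .$$
Substitute $r=\lambda_is$, use $e^{-p\lambda_i}=1-p\int_0^{\lambda_i}e^{-pr}dr$, and sum over $i$. By (2.3.2), this gives (4.1.1). The uniqueness theorem for Laplace transforms shows that $u$ is $(P,0)$-admissible if and only if $Kv=f$.

With $z$ as in (2.3.3),
$$\|z\cdot K^*\varphi\|\ge\Big(\lambda_1^{-1/2}|b_1\cdot z|-\sum_{i\ge2}\lambda_i^{-1/2}|b_i\cdot z|\Big)\|\varphi\| .$$
Thus $K^*$ is bounded below and $M$ is invertible. The function $K^*\mu$ solves $Kv=f$ and is orthogonal to the kernel of $K$, so it is the solution of least norm.

**LEMMA 4.2.** *The function $\mu$ is the sum of a series of left-continuous step functions with break points in $LG$. The series converges uniformly and in variation on each interval $[\varepsilon,L]$. For fixed $r\in(0,L)$, the numbers $\mu(r)$ and $\mu(r+)$ are real-analytic functions of $(B,\xi)\in\mathscr B\times\Xi$.*

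*Under (2.3.4), the series can be chosen to converge uniformly and in variation on $(0,L]$, and*

$$\|M^{-1}\varphi\|_\infty\le\frac{\lambda_1}{|b_1|^2(1-\theta)}\|\varphi\|_\infty.\tag{4.2.1}$$

*Proof.* Formula (4.0.1) defines $M$ also for complex $B$, if the dot product is taken bilinear. Fix a point of $\mathscr B$. By Lemma 4.1, there are $a>0$ and $\vartheta<1$ such that $\|I-aM\|\le\vartheta$ in a complex neighborhood of this point. Hence
$$\mu=\sum_{q\ge0}\mu_q,\qquad \mu_q=a(I-aM)^qf .$$

Let $G_q$ be the set of products of at most $q$ ratios $\lambda_k/\lambda_i$. It has at most $(2q+1)^{n-1}$ elements. By induction, $\mu_q$ is a left-continuous step function with break points in $LG_{q+1}$, and its values are polynomials in $(B,\xi)$.

The value $\mu_q(r)$ depends only on the values of $f$ on $rG_q\cap(0,L]$. Let $\tilde f$ equal $f$ on the intervals $((1-\eta)r',r']$ with $r'\in rG_q\cap(0,L]$, and let it vanish elsewhere. For small $\eta>0$, the function $a(I-aM)^q\tilde f$ equals the constant $\mu_q(r)$ on $((1-\eta)r,r]$. Comparing $L^2$ norms, we find
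$$\eta r\,|\mu_q(r)|^2\le a^2\vartheta^{2q}(2q+1)^{n-1}\,\eta L\,\|f\|_\infty^2 .$$
Thus $\mu_q$ tends to zero geometrically on $[\varepsilon,L]$, locally uniformly in complex $(B,\xi)$, while its number of steps grows only polynomially. The first three assertions follow.

Under (2.3.4), take $a=\lambda_1/|b_1|^2$. The term $i=k=1$ of $aM$ is the identity, so $I-aM$ has norm at most $\theta$ with respect to the supremum norm. This gives the remaining assertions.

## 5. THE JUMPS. PROOF OF THEOREM 3.1

Let $\Delta(r)=\mu(r)-\mu(r+)$ for $0<r<L$. Then

$$v^*(s)-v^*(s+)=\sum_ib_i\,\Delta(\lambda_is)\qquad(0<s<1).\tag{5.0.1}$$

Put $\gamma(\lambda_i)=\xi_i-b_i\cdot v^*(1)/\lambda_i$ for $i\ge2$, and $\gamma(r)=0$ at all other points of $(0,L)$. Define

$$D(r)=\sum_{i:\,r<\lambda_i}\frac{|b_i|^2}{\lambda_i},\qquad (\Gamma\varphi)(r)=-\frac1{D(r)}\sum_{i:\,r<\lambda_i}\ \sum_{k\ne i}\frac{b_i\cdot b_k}{\lambda_i}\,\varphi\Big(\frac{\lambda_k}{\lambda_i}r\Big).$$

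**LEMMA 5.1.** *Under (2.3.4), $\Delta=\sum_{q\ge0}\Gamma^q(\gamma/D)$ at every point of $(0,L)$.*

*Proof.* Both sides of $Kv^*=f$ are left-continuous, so the equation holds everywhere. We equate the jumps of the two sides, using (5.0.1) and the fact that $v^*$ drops to zero after $s=1$. The result is $\Delta=\Gamma\Delta+\gamma/D$. Since $D\ge|b_1|^2/\lambda_1$, the operator $\Gamma$ has norm at most $\theta<1$ on bounded functions. The function $\Delta$ is bounded by Lemma 4.2, and the assertion follows by iteration.

Suppose for the moment that $n=3$, and put $\alpha=\lambda_2/\lambda_1$ and $\beta=\lambda_3/\lambda_2$. Join $r$ to $\alpha r$ by an edge of length $1$ whenever $r<\lambda_1$. Join $r$ to $\beta r$ by an edge of length $2$ whenever $r<\lambda_2$. Traversed in either direction, these edges represent the terms of $\Gamma$ with $\{i,k\}=\{1,2\}$ and $\{i,k\}=\{2,3\}$, respectively.

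**LEMMA 5.2.** *Let $\log\alpha/\log\beta$ be irrational, and let $r=\lambda_2\alpha^{k+1}\beta^l<\lambda_2$, where $k$ and $l$ are integers. Then $r$ can be joined to $\lambda_2$ by a path, and the least length of such a path is $d(r)=1+|k|+2|l|$.*

*Proof.* The only neighbor of $\lambda_2$ is $\alpha\lambda_2$. By the irrationality, a path from $\alpha\lambda_2$ to $r$ contains at least $|k|$ edges of the first kind and $|l|$ of the second. These numbers are attained if we take all decreasing steps first. The path then stays below $\lambda_2$, where all the required edges are present.

*Proof of (3.1.1) and (3.1.2).* Statement (3.1.1) follows from Lemmas 4.1 and 4.2. If $G$ is cyclic, then $G\cap[\varepsilon,1]$ is finite, so $v^*$ is a step function on $[\varepsilon,1]$. If $m=1$, the equation $Kv^*=f$ reads
$$v^*(s)=\frac{\lambda_1}{b_1}\Big(f(\lambda_1s)-\sum_{i\ge2}\frac{b_i}{\lambda_i}\,v^*(\lambda_1s/\lambda_i)\Big).$$
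Induction on $q$ shows that $v^*$ is a step function on $((\lambda_2/\lambda_1)^q,1]$.

*Proof of (3.1.3).* Since $G$ is not cyclic, two of the numbers $\log(\lambda_1/\lambda_i)$, $i\ge2$, have an irrational ratio. Let $G'$ be the group generated by the two corresponding quotients $\lambda_1/\lambda_i$. It is countable and dense in $(0,\infty)$.

For fixed $s\in G'\cap(0,1)$, the jump (5.0.1) is analytic on the connected set $\mathscr B\times\Xi$. Unless it vanishes identically, its zero set is nowhere dense and has measure zero. It therefore suffices to find, for each such $s$, one pair $(B,\xi)$ for which the jump is not zero.

We set $b_i=0$ and $\xi_i=0$ for all indices other than $1$ and the two just chosen. These indices then drop out of $K$ and $f$, and we may assume that $n=3$. Let $e_1,e_2$ be orthonormal in $E_m$, and take
$$b_1=e_1,\qquad b_2=\varepsilon(e_2-e_1),\qquad b_3=-\varepsilon e_2 .$$
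For small $\varepsilon>0$ condition (2.3.4) holds, and (4.2.1) gives $|v^*(1)|\le c|\xi|$. The linear map $(\xi_2,\xi_3)\mapsto(\gamma(\lambda_2),\gamma(\lambda_3))$ thus differs from the identity by $O(\varepsilon)$. We choose $\xi\in\Xi$ so that $\gamma(\lambda_2)=1$ and $\gamma(\lambda_3)=0$.

We have $b_1\cdot b_2=-\varepsilon$, $b_2\cdot b_3=-\varepsilon^2$, and $b_1\cdot b_3=0$. Lemma 5.1 therefore expresses $\Delta(r)$ as a sum of positive terms, one for each path from $r$ to $\lambda_2$. A fixed path of length $d$ contributes a term of exact order $\varepsilon^d$, and all paths with $q$ edges together contribute $O((c\varepsilon)^q)$. Hence, for fixed $r$ as in Lemma 5.2, the number $\Delta(r)$ has exact order $\varepsilon^{d(r)}$ as $\varepsilon\to0$.

Lemma 5.2 applies to both $\lambda_2s$ and $\lambda_3s=\beta\lambda_2s$, and their values of $d$ differ by $2$. The $e_2$-component of the jump of $v^*$ at $s$ is
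$$\varepsilon\big(\Delta(\lambda_2s)-\Delta(\lambda_3s)\big),$$
and this is therefore nonzero for small $\varepsilon$.

*Proof of (3.1.4).* In (1.1) we have $(\lambda_1,\lambda_2,\lambda_3)=(3,2,1)$, $G=\{2^k3^l\}$, and
$$b_1=(100,0,0),\qquad b_2=(-1,1,0),\qquad b_3=(-1,-2,1).$$
These rows are linearly independent, and their mutual scalar products are negative. Also $\theta<0.14$, $\|f\|_\infty=2$, and $\sum|b_i|<104$. By (4.2.1), $\sup|v^*|<0.08$. It follows that $\gamma(\lambda_2)>0$ and $\gamma(\lambda_3)>0$. The independence and the strict inequalities persist for nearby data.

All terms of the series in Lemma 5.1 are now nonnegative. Every $r\in LG\cap(0,L)$ is joined to $\alpha r<\lambda_2$, and hence to $\lambda_2$ by Lemma 5.2. Thus $\Delta(r)>0$. Since the $b_i$ are independent, the jump (5.0.1) is nonzero for every $s\in G\cap(0,1)$.

*Proof of (3.1.5).* Suppose that the rule holds on an interval, and let $e(r)=\int_Ppe^{-pr}d\nu(p)$. This function is entire. Since $u^*$ takes its values in the interior of $R$, (2.2.1) gives
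$$2\kappa\,v^*(s)+\sum_ib_i\,e(\lambda_is)=0$$
a.e. on an interval. If $\kappa>0$, then $v^*$ has no jump inside this interval, contrary to hypothesis. Hence $\kappa=0$, and $K^*e=0$ on $(0,1)$ by analyticity. Since $K^*$ is bounded below, $e=0$. All moments of $p\,d\nu$ therefore vanish, so that $\nu=0$. This contradiction proves the last statement of Theorem 3.1.

## 6. FUNCTIONS ORTHOGONAL TO N EXPONENTIALS

In this section and the next we assume the hypotheses of Theorem 3.2. Thus $\mu$ has bounded variation on $(0,L]$, and by (5.0.1) it jumps at some $r_0\in(0,L)$. For a set $Q\subset P$ of $N$ elements, let $\mathscr E_Q$ be the span of the functions $e^{-pr}$, $p\in Q$. No constant below depends on $Q$ or $N$.

Let $(Sg)(r)=\int_0^rg$. Let $Z_k$ be the set of functions on $(0,L)$ that are orthogonal to all polynomials of degree less than $k$. Then $SZ_k\subset Z_{k-1}$ for $k\ge1$.

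We use Jackson's theorem in the following form [4, Chapter 7]: for $1\le q\le\infty$ and $k\ge1$, an absolutely continuous function $\varphi$ on $[0,L]$ is within $c\|\varphi'\|_q/k$, in $L^q$, of a polynomial of degree less than $k$. Since $\langle Sg,\chi\rangle=\langle g,\int_r^L\chi\rangle$, duality yields a constant $c_0$ such that

$$\|Sg\|_q\le\frac{c_0}{k+1}\|g\|_q\qquad(g\in Z_k;\ k\ge0;\ q=1,2,\infty).\tag{6.0.1}$$

Our first estimate is of the Müntz–Jackson type; compare [4, Chapter 11].

**LEMMA 6.1.** *If $g\in L^2(0,L)$ is orthogonal to $\mathscr E_Q$, then $|\langle\mu,g\rangle|\le cN^{-1/2}\|g\|$.*

*Proof.* For $p\in Q$, the solution of $\psi'-p\psi=g$, $\psi(0)=0$, vanishes at $L$. An integration by parts shows that it is orthogonal to the other $N-1$ exponentials. Repeating this step, we obtain a function $\psi$ on the real line, supported in $[0,L]$ and with $N$ derivatives in $L^2$, such that $g=\prod_{p\in Q}(d/dr-p)\psi$.

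Let $g_0=\psi^{(N)}$. Then $g_0\in Z_N$ and $g=\prod_{p\in Q}(I-pS)g_0$. Since $|i\omega-p|\ge|\omega|$ for real $\omega$, Plancherel's theorem gives $\|g_0\|\le\|g\|$. By (6.0.1),
$$\|Sg\|\le\sum_{k=0}^N\binom Nk p_1^k\,\frac{c_0^{k+1}(N-k)!}{(N+1)!}\,\|g_0\|\le\frac{c_0e^{c_0p_1}}{N+1}\|g\| .$$
Consequently $\|Sg\|_\infty^2\le2\|Sg\|\,\|g\|\le c\|g\|^2/N$. Finally, integration by parts gives
$$|\langle\mu,g\rangle|\le\big(|\mu(L)|+\operatorname{Var}\mu\big)\|Sg\|_\infty .$$

**LEMMA 6.2.** *There is a function $\varphi$ orthogonal to $\mathscr E_Q$ such that*
$$\|\varphi\|_\infty\le c,\qquad\|\varphi\|_1\le c/N,\qquad\langle\mu,\varphi\rangle\ge1/(cN).$$

*Proof.* We first replace exponentials by polynomials. Take a real even Schwartz function that equals $-1$ at $0$ and whose Fourier transform vanishes on $[-1,1]$. Its derivative $\eta$ is odd, and $\int_0^\infty\eta=1$. For $k\ge1$, let
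$$F_k(\sigma)=\sum_{l=-\infty}^{\infty}\eta\big(k(\sigma-\pi/2+2\pi l)\big).$$
This periodic function is orthogonal to all trigonometric polynomials of degree at most $k$.

Choose $a>0$ with $[r_0-a,r_0+a]\subset(0,L)$. Define $\varphi_k$ to be zero outside this interval, and put
$$\varphi_k(r_0-a\cos\sigma)=F_k(\sigma)-F_k(-\sigma)\qquad(0\le\sigma\le\pi).$$
Then $\|\varphi_k\|_\infty\le c$ and $\|\varphi_k\|_1\le c/k$. For every bounded measurable $\chi$,
$$
\begin{aligned}
\langle\chi,\varphi_k\rangle&=a\int_{-\pi}^{\pi}F_k(\sigma)\,\chi(r_0-a\cos\sigma)\sin\sigma\,d\sigma\\
&=\frac ak\int_{-\infty}^{\infty}\eta(x)\,\chi\big(r_0+a\sin(x/k)\big)\cos(x/k)\,dx .
\end{aligned}
$$
The first expression shows that $\varphi_k\in Z_k$. The second shows, by dominated convergence, that

$$k\langle\mu,\varphi_k\rangle\to-a\,\Delta(r_0)\ne0\qquad(k\to\infty).\tag{6.2.1}$$

Now let $k=jN$, where $j\ge2$ is an integer to be fixed, and put $\varphi=\prod_{p\in Q}(I-pS)\varphi_k$. The function $\psi=S^N\varphi_k$ vanishes at $0$ and at $L$, together with its first $N-1$ derivatives. Since $\varphi=\prod_{p\in Q}(d/dr-p)\psi$, it follows that $\varphi$ is orthogonal to $\mathscr E_Q$. By (6.0.1), for $q=1$ and $q=\infty$,
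$$\|\varphi-\varphi_k\|_q\le\Big(\Big(1+\frac{c_0p_1}{k-N}\Big)^N-1\Big)\|\varphi_k\|_q\le\big(e^{c_0p_1/(j-1)}-1\big)\|\varphi_k\|_q .$$
The function $\mu$ is bounded and $k\ge j$. By (6.2.1) we may therefore fix $j$, independently of $Q$ and $N$, so large that $|\langle\mu,\varphi\rangle|\ge a|\Delta(r_0)|/(2k)$. Then $\varphi$ or $-\varphi$ has the required properties.

## 7. PROOF OF THEOREM 3.2

We write an arbitrary control in the form $v=v^*+w$. By Lemma 4.1,

$$y(p)=p\,\langle Kw,e^{-pr}\rangle,\qquad \|v\|^2-V(P,0)=2\langle\mu,Kw\rangle+\|w\|^2.\tag{7.0.1}$$

*Proof of (3.2.1).* If $v$ is $(Q,0)$-admissible, then $Kw$ is orthogonal to $\mathscr E_Q$. By Lemma 6.1,
$$\|v\|^2-V(P,0)\ge\|w\|^2-cN^{-1/2}\|w\|\ge-c^2/(4N).$$
This proves the upper bound.

For the lower bound, take $w=-\varepsilon K^*M^{-1}\varphi$, with $\varphi$ as in Lemma 6.2. Then $Kw=-\varepsilon\varphi$, so the output vanishes on $Q$. By (4.2.1), $\|w\|_\infty\le c\varepsilon$, so $v^*+w$ has values in $R$ when $\varepsilon$ is small. Also $\|w\|^2\le c\varepsilon^2\|\varphi\|_1\|\varphi\|_\infty$. Hence
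$$V(Q,0)-V(P,0)\le-\frac{2\varepsilon}{cN}+\frac{c\varepsilon^2}N ,$$
and it remains to fix a small $\varepsilon$ independent of $Q$.

*Proof of (3.2.2).* Write $\ell=\ell(\delta)$. We first show that

$$V(P,0)-V(P,\delta)\le c/\ell.\tag{7.0.2}$$

Let $v^*+w$ be $(P,\delta)$-admissible. Put $N=\lfloor\ell/5\rfloor$, $a=(p_1-p_0)/N$, and $Q=\{p_0+ka\mid0\le k<N\}$. The orthogonal projection of $Kw$ on $\mathscr E_Q$ has the form
$$e(r)=e^{-p_0r}\sum_{k<N}a_kz^k,\qquad z=e^{-ar}.$$

By averaging, there is an $r'\in(0,L/N)$ such that $\sum_{i<N}|e(r'+iL/N)|^2\le(N/L)\|e\|^2$. The corresponding $N$ values of $z$ lie in $(0,1)$ and are at least $1/(cN^2)$ apart. Lagrange's interpolation formula therefore gives $\sum|a_k|\le(cN)^{2N}\|e\|$. On the other hand, by (7.0.1),
$$\|e\|^2=\langle Kw,e\rangle\le\frac\delta{p_0}\sum|a_k| .$$
Since $2N\log(cN)\le(2/5+o(1))\log(1/\delta)$, we conclude that $\|e\|\le\sqrt\delta$ for small $\delta$. Applying Lemma 6.1 to $Kw-e$, we obtain
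$$|\langle\mu,Kw\rangle|\le cN^{-1/2}\|w\|+\|\mu\|\sqrt\delta .$$
Now (7.0.2) follows from (7.0.1) as before.

Next, let $u_\delta$ be the $(P,\delta)$-minimizing control, let $y$ be its output, and let $Q_\delta=\{p\in P\mid|y(p)|=\delta\}$. By (4.1.1), $y$ is entire, $y(0)=0$, and $|y(p)|\le ce^{c|p|}$ with $c$ independent of $\delta$. We apply Jensen's formula to $1-y^2/\delta^2$ on the disc of radius $\varrho=\log(1/\delta)$. It gives
$$\#Q_\delta\cdot\log(\varrho/p_1)\le2\log(1/\delta)+c\varrho+c ,$$
so that $\#Q_\delta\le c\ell$.

We claim that $u_\delta$ is $(Q_\delta,\delta)$-minimizing. Otherwise some $(Q_\delta,\delta)$-admissible control $\tilde u$ has less energy. After moving $\tilde u$ slightly toward $u^*$, we may assume that its output is less than $\delta$ in absolute value on $Q_\delta$, and hence on an open neighborhood of $Q_\delta$. On the rest of $P$, the function $|y|$ stays below a constant less than $\delta$. For small $\varepsilon>0$, the control $(1-\varepsilon)u_\delta+\varepsilon\tilde u$ is therefore $(P,\delta)$-admissible and has less energy than $u_\delta$, which is impossible. Thus $N(\delta)$ is defined, and $N(\delta)\le c\ell$.

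Finally, let $Q$ be a set that realizes $N(\delta)$. Then $V(P,\delta)=V(Q,\delta)\le V(Q,0)$. By (3.2.1) and (7.0.2),
$$\frac1{cN(\delta)}\le V(P,0)-V(P,\delta)\le\frac c\ell .$$
Together with $N(\delta)\le c\ell$, this gives all four inequalities, and Theorem 3.2 is proved.

*Remark.* Warga observed that for a thin target the multipliers of the finite problems might converge weakly to zero. This does happen when the jumps of $u^*$ are dense. Indeed, the $(Q,0)$-minimizing control $u_Q$ is the point nearest to $0$ in a convex set containing $u^*$, so that
$$\|u_Q-u^*\|^2\le V(P,0)-V(Q,0)\le c/N .$$
Every weak limit $(\kappa,\nu)$ of normalized multipliers of the $u_Q$, as $N\to\infty$, therefore makes $u^*(t)$ minimize (2.2.1) a.e. By (3.1.5), this limit is zero.

## 8. PROOF OF THEOREM 3.3

We now drop Assumption 2.3. We regard the components of the control as functions of $\tau=-\log s=-\log(1-t)$, extended by zero to $\tau<0$. Let $\Lambda=2000$ and $h=\log\Lambda$, and write $a^-(\tau)=a(\tau-h)$. The interval $[kh,(k+1)h)$ is called *block* $k$. The times $t\in[0,1/2]$ lie in block $0$. All relations between functions are understood a.e.

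**LEMMA 8.1.** *Let $a$ and $b$ be fixed linear combinations of the components of a bounded control. Each of the following conditions is equivalent to the vanishing on $P$ of the output of a system (2.0.1):*

(8.1.1) *$a$ equals a given constant $\zeta$;*

(8.1.2) $b=a^-$;

(8.1.3) $b(\tau)=\int_0^\tau e^{\sigma-\tau}a(\sigma)\,d\sigma$;

(8.1.4) $\int_0^\infty e^{-\tau}a(\tau)\,d\tau=0$.

*The constant $\zeta$ enters only the initial state, and it enters linearly.*

*Proof.* In this proof $a$ and $b$ are written as functions of $s$, equal to zero for $s>1$. The initial state is $(\zeta,\zeta)$ in the first case and zero in the others.

For (8.1.1), take $\dot x_1=p(a-x_1)$ and $\dot x_2=0$. At $t=1$,
$$x_1-x_2=p\int_0^1e^{-ps}(a(s)-\zeta)\,ds .$$

For (8.1.2), take $\dot x_1=p(b-x_1)$ and $\dot x_2=p(a-x_2)/\Lambda$. At $t=1$,
$$x_1-x_2=p\int_0^1e^{-ps}\big(b(s)-a(\Lambda s)\big)ds .$$

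For (8.1.3), take $\dot x_1=p(b-x_1)$ and $\dot x_2=p(x_1-x_2+a-2b)$. At $t=1$,
$$x_2=p^2\int_0^\infty e^{-ps}\Big(s\,b(s)-\int_0^s(2b-a)\Big)ds .$$
Since $b$ is bounded, this vanishes on $P$ if and only if $b$ is locally absolutely continuous on $(0,1]$, $s\,db/ds=b-a$, and $b=0$ at $s=1$. In terms of $\tau$, this says that $db/d\tau=a-b$ and that $b=0$ at $\tau=0$.

For (8.1.4), take $\dot x=pa$. The lemma is proved.

By taking direct sums we may impose finitely many such conditions at once. In particular, we may introduce a component equal to $1$, and a delayed copy of any component. We may also impose a linear inequality $a\ge0$: if the ranges of the components imply $|a|\le\beta$, we write $a=\beta(1+b)/2$ with a new component $b\in[-1,1]$. All these auxiliary components are determined by the others. A component with range $[-\beta,\beta]$ can be rescaled to $[-1,1]$.

It therefore suffices to give one finite list of such conditions, involving two adjustable constants $\zeta_1,\zeta_2$, which for suitable values of the constants has a unique solution with the prescribed first component. We shall encode in $\zeta_1,\zeta_2$ a sequence of instructions that tests this component against $F$. We transfer $F$ to the variable $\tau$ and extend it by zero to the rest of block $0$.

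Let $U$ be $h$-periodic for $\tau\ge0$, with $|U|\le1$. A *program* is a sequence $i_0,i_1,\dots$ in $\{0,\dots,8\}$. Together with $U$, it determines functions $X,Y,W,Z$, block by block, as follows. We require $Z(\tau)=\int_0^\tau e^{\sigma-\tau}W(\sigma)\,d\sigma$, and on block $k$ we require $(X,Y,W)=J_{i_k}$, where

$$
\begin{aligned}
J_0&=(Y^-,X^-,0), & J_1&=(X^-+Y^-,Y^-,0), & J_2&=(X^-/2,Y^-,0),\\
J_3&=(-X^-,Y^-,0), & J_4&=(2X^-,Y^-,0), & J_5&=(1,Y^-,0),\\
J_6&=(U,Y^-,0), & J_7&=(X^-,Y^-,X^-), & J_8&=(Z^-,Y^-,-X^-/\Lambda).
\end{aligned}
$$

**LEMMA 8.2.** *There is a program for which $X,Y,W,Z$ all remain in $[-4,4]$ if and only if $U=F$ on block $0$.*

*Proof.* We identify every block with $[0,h)$ and view $X$ and $Y$ as registers holding functions on this interval. Let $(Hg)(\sigma)=\int_0^\sigma e^{\sigma'-\sigma}g(\sigma')\,d\sigma'$. Then
$$\|Hg\|_\infty\le\min(\|g\|_\infty,\|g\|_1).$$

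We use $J_7$ and $J_8$ only as a consecutive pair. If $Z=0$ at the start of the pair, then the pair replaces $X$ by $HX$ and leaves $Y$ unchanged. At its end, $Z=e^{-h}(HX)(h)-\Lambda^{-1}(HX)(h)=0$. The other instructions keep $Z$ at zero. We can thus apply $H$ to $X$ whenever we wish.

We have $(H^i1)(\sigma)=1-e^{-\sigma}\sum_{l<i}\sigma^l/l!$. The span of these functions contains all products of $e^{-\sigma}$ with polynomials, and so it is dense in $C[0,h]$. For each $j\ge1$ we may therefore choose a finite sum $g_j=\sum_ia_iH^i1$, with dyadic rational coefficients, such that
$$\|g_j\|_\infty\le2,\qquad\|F-g_j\|_1\le2^{-j}.$$

The instructions allow us to put $\pm2^{-l}$ or $U$ into $Y$ without losing $X$. Hence we can add any dyadic constant to $X$ in equal steps, and we can set $X=0$ by forming $1-1$. Choose $q\ge0$ with $2^{-q}\sum|a_i|\le1$. Horner's scheme then produces $X=2^{-q}g_j$ without leaving $[-1,1]$. We next double $X$ $q$ times, change its sign, add $U$, apply $H$, and double $j$ times. At the end,
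$$X=2^jH(U-g_j).$$

The program performs this computation for $j=1,2,\dots$ in turn. If $U=F$, each final value has modulus at most $1$, and the registers never exceed $3$ in modulus. The same bound holds for $W$, and hence for $Z$. Conversely, if $|X|\le4$ throughout, then $\|H(U-F)\|_\infty\le5\cdot2^{-j}$ for every $j$, and so $U=F$. The lemma is proved.

It remains to enforce the program by linear conditions. We store it in the digits of one number, as is done in [11], and we recover the digits by inequalities and one weighted sum. The latter device is familiar from the simulation of circuits by linear programs; compare [6].

Let $z_k=\sum_{j\ge0}2i_{k+j}\,18^{-j-1}$. Then $0\le z_k<1$ and $18z_k=2i_k+z_{k+1}$. Define $\Theta(z)\in E_{18}$ by
$$\Theta_l(z)=\max(z-l/18,\,0)\qquad(l=0,\dots,17).$$
Every continuous function on $[0,1]$ that is affine between consecutive multiples of $1/18$ is an affine function of $\Theta(z)$. In particular, there are affine functions $d_0,\dots,d_8$ on $E_{18}$ such that $d_i(\Theta(z))$ is the distance from $18z$ to $[2i,2i+1]$. Put also
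$$\Phi(w)=18w_0+36\sum_{l\ge1}(-1)^lw_l .$$
Then $\Phi(\Theta(z))=18z-2i$ whenever $18z\in[2i,2i+1]$. Consequently,

$$\Phi(\Theta(z_k))=z_{k+1},\qquad d_{i_k}(\Theta(z_k))=0,\qquad d_i(\Theta(z_k))\ge1\quad(i\ne i_k).\tag{8.2.1}$$

Let $w^*=\Theta(z_k)$ on block $k$, and choose
$$\zeta_1=z_0,\qquad\zeta_2=\int_0^\infty e^{-\tau}\sum_lw_l^*\,d\tau .$$
We regard $\zeta_1$ and $\zeta_2$ as constant components with range $[-18,18]$. Thus $\zeta_1-\zeta_1^-$ equals $z_0$ on block $0$ and vanishes afterward.

**LEMMA 8.3.** *The function $w^*$ is the only $w$ with values in $[-1,1]^{18}$ such that*

$$
\begin{gathered}
w_l\ge0,\qquad w_l\ge\zeta_1-\zeta_1^-+\Phi(w^-)-l/18\qquad(l=0,\dots,17),\\
\int_0^\infty e^{-\tau}\Big(\sum_lw_l-\zeta_2\Big)d\tau=0 .
\end{gathered}\tag{8.3.1}
$$

*Proof.* By (8.2.1), $w^*$ is a solution, and each $w_l^*$ equals the larger of its two lower bounds. Let $w$ be any solution, and put $E=\sum_l|w_l-w_l^*|$. Since $|\Phi(w)-\Phi(w^*)|\le36E$, we have $w_l\ge w_l^*-36E^-$ for each $l$. Therefore
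$$\sum_l(w_l-w_l^*)\ge E-2\cdot18\cdot36\,E^- .$$
Multiplying by $e^{-\tau}$ and integrating, we obtain
$$0\ge(1-1296/\Lambda)\int_0^\infty e^{-\tau}E\,d\tau .$$
Hence $E=0$.

*Completion of the proof.* We take as components $U\in[-1,1]$, which is placed first, together with $w\in[-1,1]^{18}$, with $X,Y,W,Z\in[-4,4]$, and with the auxiliary components described above. We impose (8.3.1), the relation (8.1.3) with $a=W$ and $b=Z$, and the inequalities
$$|U-U^-|\le1-1^-,\qquad\big|(X,Y,W)-J_i\big|\le12\,d_i(w)\quad(i=0,\dots,8),$$
the last of which are understood coordinatewise. Apart from the values of $\zeta_1$ and $\zeta_2$, this list does not depend on $F$. By Lemma 8.1, it is equivalent to $(P,0)$-admissibility for a fixed system (2.0.1) whose initial state is an affine function of $(\zeta_1,\zeta_2)$.

Choose the program as in Lemma 8.2. By Lemma 8.3, the conditions on $w$ say exactly that $w=w^*$. The inequality for $U$ says exactly that $U$ is $h$-periodic. By (8.2.1), on block $k$ the inequality with index $i_k$ says that $(X,Y,W)=J_{i_k}$. The other inequalities on that block hold automatically, since their left sides never exceed $12$.

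The solutions of our list therefore correspond one to one to the periodic functions $U$ for which the program keeps $X,Y,W,Z$ in $[-4,4]$. By Lemma 8.2 there is exactly one such $U$, and it equals $F$ on block $0$. Theorem 3.3 is proved.
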